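# Scrambling from Scale Invariance: A Short Proof of Chaos in Randomly Initialized Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatziafratis, Panageas, Sanford and Stavroulakis (2022) proved that a one-dimensional ReLU recurrent network under He initialization is Li-Yorke chaotic with probability bounded below independently of its width. They also proved that this probability moves from 0 to 1 as the variance of the weights grows. We give a short proof of these results at full strength. The original argument constructs many nearly independent values of the network and estimates their joint distribution. Ours needs no decorrelation, and its lower bounds involve no estimates. In the wide limit, scale invariance makes the absence of a downward sign change equally likely on $[0,1/3]$ and on $[0,1]$. The neurons with bias above $1/3$ always have a chance of creating such a change, so both probabilities must be zero.

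## 1 Introduction

A recurrent neural network (RNN) without external input applies one map to its own output again and again. A random initialization therefore selects a random dynamical system, and one can ask how often that system is chaotic. Chatziafratis, Panageas, Sanford and Stavroulakis (2022), cited below as [CPSS], answered this for a shallow ReLU network on the unit interval. Chaos is rare when the weights have variance $1/(4k\log k)$, where $k$ is the width. It has constant probability at the He variance $2/k$, and it is typical when the variance is $\omega(1/k)$.

The dynamical part of their proof is brief: a network whose unclipped output rises above 1 and later falls below 0 has a point of period 3. The work lies in showing that this shape is likely, because the values of the network at different inputs are strongly correlated. This note addresses the following question:

> *Can the transition to chaos be proved without estimating these correlations?*

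We show that it can.

### 1.1 Two Motivating Properties of Wide Networks

**All scales look alike.** Restrict a very wide network to $[0,1/3]$ and stretch the picture back to $[0,1]$. Up to a positive factor, the unclipped output has the same distribution as before. A pattern of signs is therefore just as likely to appear in the short interval as in the long one.

**Later neurons can overrule earlier ones.** A neuron with bias above $1/3$ is inactive on $[0,1/3]$. Together, these neurons can steer the outputs at $2/3$ and $1$ to any pair of values, whatever the other neurons do.

Suppose that a downward sign change were missing from $[0,1/3]$ with positive probability. The second property would make such a change strictly more likely in $[0,1]$, which the first property forbids. Lemma 4.4 makes this precise.

## 2 Our Main Results

Write $z_+=\max(z,0)$ and $\mathrm{clip}(z)=\min(z_+,1)$, and let $f^n$ be the $n$-th iterate of $f$.

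**Definition 2.1 (Li-Yorke chaos).** A continuous map $f:[0,1]\to[0,1]$ is *Li-Yorke chaotic* if there is an uncountable set in which any two distinct points $x,y$ satisfy
$$\liminf_{n\to\infty}|f^n(x)-f^n(y)|=0<\limsup_{n\to\infty}|f^n(x)-f^n(y)|.$$

**Definition 2.2 (The model of [CPSS]).** For $k\ge1$ and $\sigma>0$, a network $f_k\in\mathcal{RNN}(k,\sigma^2)$ is the random self-map of $[0,1]$ given by
$$f_k(x)=\mathrm{clip}\Big(\sum_{i=1}^k a_i\,(x-b_i)_+\Big),$$
where the weights $a_i\sim\mathcal N(0,\sigma^2/k)$ and biases $b_i\sim\mathrm{Unif}([0,1])$ are all independent. He initialization is the case $\sigma^2=2$.

**Theorem 2.3 (Chaos at initialization).** For every $\sigma>0$ there is $\delta_\sigma>0$ with the following property. For every $k\ge2$, with probability at least $\delta_\sigma$, the map $f_k\in\mathcal{RNN}(k,\sigma^2)$ has a point of period 3 and is Li-Yorke chaotic.

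**Theorem 2.4 (From order to chaos).** Let $f_k\in\mathcal{RNN}(k,\sigma^2)$ with $k\ge2$.

- **(a) Low variance.** With probability at least $1-e^{-1/(2\sigma^2)}$, every orbit of $f_k$ converges to 0. In particular, if $a_i\sim\mathcal N(0,\frac1{4k\log k})$, then $f_k$ is Li-Yorke chaotic with probability at most $1/k^2$.
- **(b) Edge of chaos.** If $a_i\sim\mathcal N(0,2/k)$, then $f_k$ is Li-Yorke chaotic with probability at least a positive absolute constant.
- **(c) High variance.** For every $\delta\in(0,1)$ there are $\sigma_0$ and $k_0$ such that, for all $\sigma\ge\sigma_0$ and $k\ge k_0$, the map $f_k$ has a point of period 3 and is Li-Yorke chaotic with probability at least $1-\delta$. In particular, this probability tends to 1 as $k\to\infty$ whenever $\sigma=\sigma_k\to\infty$, however slowly.

These statements contain Theorems 2.4 and 2.5 of [CPSS], together with their Theorems 4.1, 4.5 and 4.6. (In the last of these, "no fixed points" must be read as "none besides 0", since $f_k(0)=0$ always.) Two points are slightly stronger here. Theorem 2.3 covers every $\sigma>0$ and every $k\ge2$, and part (a) has $1/k^2$ in place of $1/k$.

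**Techniques.** The high-variance proof in [CPSS] evaluates the network at $6/\delta$ sorted biases with geometrically growing indices. It bounds the variances and covariances of these values using moments of Beta distributions, and then bounds the eigenvalues and determinant of their correlation matrix. It finishes by integrating the Gaussian density over orthants, counting sign patterns, and applying an anti-concentration bound. The proof for He initialization reuses the covariance estimates.

None of these steps appears below. The central limit theorem for i.i.d. vectors replaces the network by a Gaussian family (Lemma 4.3). A change of variables and the linear independence of two functions then give both lower bounds at once (Lemma 4.4). We use no functional limit theorem, zero-one law or result about Brownian paths.

### 2.1 Further Related Works

The theorems are due to [CPSS], whose proof is the only earlier one we know. We keep two of their ideas: a rise above 1 followed by a fall below 0 witnesses chaos, and a graph below the diagonal witnesses order. Both implications are proved again here.

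Gaussian limits of wide networks go back to Neal (1996). Balduzzi et al. (2017) showed that the derivative of a shallow univariate ReLU network converges to Brownian motion. Chen, Gamst and Walker (2018) identified such networks with integrated random walks and studied their zero crossings. Our limiting family is integrated Brownian motion at rational times. Its oscillation is classical (see McKean, 1963) and can also be deduced from Blumenthal's zero-one law. The direct argument in Lemma 4.4 is in the spirit of the textbook scaling proof that Brownian motion is unbounded (Rogers and Williams, 2000, Section I.3). Our contribution is to show that an argument of this kind replaces the entire quantitative analysis behind the lower bounds of [CPSS].

## 3 Preliminaries

**Periodic points and chaos.** A point $x$ has *period* $n$ if $n$ is the least positive integer with $f^n(x)=x$. As in [CPSS], the passage to chaos uses the theorem of Li and Yorke.

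**Fact 1 (Li and Yorke, 1975, Theorem 1).** Let $f$ be a continuous self-map of an interval, and suppose that some point $x$ satisfies $f^3(x)\le x<f(x)<f^2(x)$. Then $f$ has points of every period and is Li-Yorke chaotic.

**Tools from probability.** We need two textbook facts (see Durrett, 2019).

**Fact 2 (Central limit theorem, stated for open sets).** Let $X_1,X_2,\dots$ be i.i.d. centered vectors in $\mathbb R^d$ with finite covariance matrix $\Sigma$, and let $Z\sim\mathcal N(0,\Sigma)$. For every open $U\subseteq\mathbb R^d$,
$$\liminf_{k\to\infty}\Pr\big[k^{-1/2}(X_1+\dots+X_k)\in U\big]\ge\Pr[Z\in U].$$

**Fact 3 (Doob's inequality).** A nonnegative submartingale $M_0,\dots,M_k$ satisfies $\Pr[\max_jM_j\ge c]\le\mathbb E[M_k]/c$ for every $c>0$.

We also recall that every positive semidefinite kernel on a countable set is the covariance of a centered Gaussian family, and that the kernel determines the law of the family.

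**Notation.** Write $a_i=\sigma\xi_i/\sqrt k$ with $\xi_i\sim\mathcal N(0,1)$. Then
$$f_k=\mathrm{clip}(\sigma G_k),\qquad G_k(x)=\frac1{\sqrt k}\sum_{i=1}^k\xi_i\,(x-b_i)_+ .$$
Let $Q=\mathbb Q\cap[0,1]$. Let $Y=(Y(x))_{x\in Q}$ be a centered Gaussian family with the same covariance as $G_k$, namely
$$K(x,y)=\int_0^1(x-b)_+\,(y-b)_+\,db. \tag{1}$$

## 4 Folds, Scaling and the Phase Transition

### 4.1 A Fold Gives Period 3

Say that a function $h$ *folds* if there are $u<v$ in $Q$ with $h(u)>1$ and $h(v)<0$.

**Lemma 4.1.** If $\sigma G_k$ folds, then $f_k$ has a point of period 3 and is Li-Yorke chaotic.

*Proof.* The continuous map $f=f_k$ has $f(0)=0$, $f(u)=1$ and $f(v)=0$, where $0<u<v\le1$. By the intermediate value theorem, some $y\in(0,u]$ has $f(y)=v$. Since $f(0)<y<f(y)$, some $x\in(0,y)$ has $f(x)=y$. The orbit of $x$ is $x\mapsto y\mapsto v\mapsto0$ with $0<x<y<v$, so Fact 1 applies. ∎

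### 4.2 The Probability of a Fold

Put
$$p_k(\sigma)=\Pr[\sigma G_k\text{ folds}],\qquad p(\sigma)=\Pr[\sigma Y\text{ folds}].$$
Both are nondecreasing in $\sigma$, because multiplying a function by a number greater than 1 preserves a fold.

**Theorem 4.2.** The quantity $\liminf_{k\to\infty}p_k(\sigma)$ is positive for every $\sigma>0$, and it tends to 1 as $\sigma\to\infty$.

The theorem is the combination of the next two lemmas.

**Lemma 4.3.** For every $\sigma>0$, we have $\liminf_{k\to\infty}p_k(\sigma)\ge p(\sigma)$.

*Proof.* Let $F\subset Q$ be finite. The vectors $\big(\xi_i(x-b_i)_+\big)_{x\in F}$ are i.i.d. and centered, with covariance $K$. Folding with $u,v\in F$ is an open condition on a vector in $\mathbb R^F$. Hence Fact 2 gives
$$\liminf_{k\to\infty}p_k(\sigma)\ge\Pr[\sigma Y\text{ folds with }u,v\in F].$$
As $F$ increases to $Q$, the right side increases to $p(\sigma)$. ∎

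**Lemma 4.4.** We have $p(\sigma)>0$ for every $\sigma>0$, and $p(\sigma)\to1$ as $\sigma\to\infty$.

*Proof.* Splitting the integral (1) at $b=1/3$ writes $K$ as a sum of two Gram kernels. We may thus take $Y=L+R$, where $L$ and $R$ are independent centered Gaussian families whose covariances are the integrals over $[0,1/3]$ and $[1/3,1]$ respectively. For $x\le1/3$ the variable $R(x)$ has variance zero, so $Y(x)=L(x)$.

*Later neurons can create a fold.* The functions $(2/3-b)_+$ and $(1-b)_+$ are linearly independent in $L^2([1/3,1])$. Their Gram matrix is the covariance matrix of the Gaussian pair $(R(2/3),R(1))$, which therefore has a positive density on all of $\mathbb R^2$. Fix any $\sigma>0$. Since the pair is independent of $L$, the event
$$A=\{\sigma Y(2/3)>1,\ Y(1)<0\}$$
satisfies
$$\Pr[A\mid L]>0\quad\text{almost surely.} \tag{2}$$
In particular, $p(\sigma)\ge\Pr[A]>0$.

*Scaling.* Let $N_t$ be the event that there are no $u<v\le t$ in $Q$ with $Y(u)>0>Y(v)$. A change of variables in (1) gives $K(x/3,y/3)=K(x,y)/27$. So $(Y(x/3))_{x\in Q}$ has the same law as $Y/\sqrt{27}$. A positive factor does not affect signs, and therefore
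$$\Pr[N_{1/3}]=\Pr[N_1].$$
Now $N_1\subseteq N_{1/3}\setminus A$, and $N_{1/3}$ is determined by $L$. Hence
$$0=\Pr[N_{1/3}]-\Pr[N_1]\ \ge\ \Pr[N_{1/3}\cap A]=\mathbb E\big[\mathbf 1_{N_{1/3}}\Pr[A\mid L]\big].$$
By (2), this forces $\Pr[N_{1/3}]=0$. Thus almost surely there are $u<v$ in $Q$ with $Y(u)>0>Y(v)$, and then $\sigma Y$ folds for all $\sigma>1/Y(u)$. Monotone convergence gives $p(\sigma)\to1$. ∎

### 4.3 The Three Regimes

*Proof of Theorems 2.3 and 2.4(b).* By Lemma 4.1, it suffices to show that $\delta_\sigma:=\inf_{k\ge2}p_k(\sigma)$ is positive. Theorem 4.2 bounds $p_k(\sigma)$ away from 0 for all large $k$, which already gives the statement in [CPSS].

For the finitely many remaining $k\ge2$, we only need $p_k(\sigma)>0$. The event $b_1<2/3<b_2<1$ has positive probability. On this event, given all the biases and $\xi_3,\dots,\xi_k$, the pair $(G_k(2/3),G_k(1))$ is an affine function of $(\xi_1,\xi_2)$ whose matrix is triangular with nonzero diagonal. The pair therefore has a positive conditional density on $\mathbb R^2$, and a fold has positive probability. ∎

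*Proof of Theorem 2.4(c).* By Theorem 4.2, there are $\sigma_0$ and $k_0$ with $p_k(\sigma_0)\ge1-\delta$ for all $k\ge k_0$. By monotonicity, $p_k(\sigma)\ge1-\delta$ for all $\sigma\ge\sigma_0$ and $k\ge k_0$. Now apply Lemma 4.1. ∎

*Proof of Theorem 2.4(a).* Relabel the neurons in increasing order of bias. The weights are independent of the biases, so they remain i.i.d. $\mathcal N(0,\sigma^2/k)$. The slopes of the piecewise linear function $\sigma G_k$ are then $S_j=a_1+\dots+a_j$ for $0\le j\le k$. Applying Fact 3 to the submartingale $e^{S_j/\sigma^2}$ gives
$$\Pr\Big[\max_jS_j\ge1\Big]\le e^{-1/\sigma^2}\,\mathbb E\big[e^{S_k/\sigma^2}\big]=e^{-1/(2\sigma^2)}.$$

Outside this event, all slopes are less than 1. Since $G_k(0)=0$, we get $0\le f_k(x)<x$ for every $x\in(0,1]$. Every orbit is then nonincreasing and converges to a fixed point, which can only be 0. The distance between any two orbits tends to 0, so $f_k$ is not Li-Yorke chaotic. For $\sigma^2=1/(4\log k)$, the bound equals $1/k^2$. ∎

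### 4.4 Two Consequences

[CPSS, Corollary 4.4] deduce from period 3 that the number of linear regions of the iterates grows exponentially, with the golden ratio as base. A fold gives base 2 directly, by the doubling argument familiar from the triangle wave (Telgarsky, 2016).

**Corollary 4.5.** With the probabilities stated in Theorems 2.3 and 2.4(c), the iterate $f_k^n$ has at least $2^n$ linear regions for every $n$.

*Proof.* Suppose that $\sigma G_k$ folds at $u<v$. Call an interval a *crossing* of a function if the values at its two endpoints are 0 and 1. On a crossing of $f_k^n$, that function takes the values $0,u,v$ in this order or its reverse, so $f_k^{n+1}$ takes the values $0,1,0$. Starting from the crossing $[0,1]$ of the identity, induction gives $2^n$ crossings of $f_k^n$ with disjoint interiors. The total variation of $f_k^n$ is therefore at least $2^n$, and each linear region contributes at most 1. ∎

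The lower bounds also extend to other initializations, such as uniform weights and symmetrically truncated Gaussian weights.

**Corollary 4.6.** Let $a_i=\sigma\xi_i/\sqrt k$, where the $\xi_i$ are i.i.d. from any fixed law with mean 0 and variance 1, independently of the biases. Then Theorem 2.4(c) holds, and Theorem 2.3 holds for all sufficiently large $k$.

*Proof.* Lemma 4.3 uses only these assumptions on the $\xi_i$, and Lemmas 4.1 and 4.4 do not involve their law. ∎

## Conclusion

Chaos in this model follows from two structural properties of wide ReLU networks. Neurons with large bias can always create a fold, which gives constant probability at every fixed $\sigma$. Scale invariance turns the same observation into probability tending to 1 as $\sigma$ grows. The argument does not produce numerical values of $\sigma_0$ and $k_0$. The statements in [CPSS] do not include such values either, although their proof tracks them. Finding the true rate of convergence is a natural next question.
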